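# Computing the planar least quartile difference estimator by repeated selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The least quartile difference (LQD) estimator is a robust method for linear regression. Bernholt, Nunkesser and Schettlinger showed that it can be computed for $n$ points in the plane in expected time $\mathcal O(n^2\log n)$ or deterministic time $\mathcal O(n^2\log^2 n)$. These bounds come from two different algorithms, which rely on randomized optimization with cuttings and on parametric search. Here both bounds are derived from one elementary deterministic algorithm that needs $\mathcal O(n^2\log n)$ time in the usual real RAM model. The only result used without proof is selection in linear time, and no general position assumption is made. The same algorithm computes bivariate least quantile of squares regression through the origin in deterministic time $\mathcal O(n\log n)$.

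*Keywords:* Robust regression; Least quartile difference (LQD); Line arrangements; Linear programming with violations; Prune and search

## 1. Introduction

A least squares line is cheap to compute, but one bad observation can move it arbitrarily far. The *least quartile difference* (LQD) estimator of Croux et al. (1994) avoids this by judging a line only by the smallest quarter, roughly, of the differences between its residuals. For data in general position it tolerates contamination of nearly half of the sample.

The difference of two residuals does not depend on the intercept. For a line of slope $u$ and data points $(x_i,y_i)$ and $(x_j,y_j)$, it is

$$d_{i,j}(u)=(y_i-y_j)-u(x_i-x_j).$$

**Definition 1.** Given $n\ge2$ points $(x_i,y_i)\in\mathbb R^2$, put $h=\lfloor (n+3)/2\rfloor$. Let $F(u)$ be the $\binom h2$th smallest of the numbers $|d_{i,j}(u)|$, $1\le i<j\le n$. An *LQD solution* is a slope $\beta$ that minimizes $F$.

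An intercept, such as the median of the numbers $y_i-\beta x_i$, can then be added in linear time.

The exact algorithm of Croux et al. takes time $\mathcal O(n^5\log n)$. Bernholt et al. (2007, Theorem 6) lowered this to expected time $\mathcal O(n^2\log n)$ or deterministic time $\mathcal O(n^2\log^2 n)$ by a reduction to known geometric algorithms. Because those algorithms are complicated, they also gave two elementary ones. One is approximate, and the other needs expected time $\mathcal O(n^2\log^2n)$.

We give an elementary algorithm that is exact, deterministic, and runs in time $\mathcal O(n^2\log n)$. This proves both parts of their theorem at once. Time is measured on a real RAM, where arithmetic operations and comparisons have unit cost. We use one result without proof: the $j$th largest of $m$ numbers can be found in deterministic time $\mathcal O(m)$ (Blum et al., 1973).

Section 2 translates the problem into geometry and discusses related work. Section 3 provides a subroutine, and Section 4 contains the algorithm. Section 5 treats regression through the origin, and Section 6 gives an example and a comparison.

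## 2. Viewing the LQD as a lowest point

By a *line* we mean an affine function of $u$. The lines of a family are numbered, and identical lines with different numbers count separately.

**Definition 2.** A line is *rising* if its slope is nonnegative, and *falling* otherwise. For a family $S$ of lines and $1\le j\le|S|$, the *level* $Q_{S,j}(u)$ is the $j$th largest of the values $\ell(u)$, $\ell\in S$.

**Definition 3** (*Lowest point problem*). Given a family $T$ of $N$ lines, an integer $1\le t\le N$, and a compact interval $I_0$ of positive length, find a minimizer of $Q=Q_{T,t}$ on $I_0$.

The following reduction is the duality of Bernholt et al., with the lines counted from above.

**Lemma 4.** *Finding an LQD solution reduces in time $\mathcal O(n^2)$ to a lowest point problem with $N=2\binom n2$ lines.*

**Proof.** Let $T$ consist of the lines $d_{i,j}$ and $-d_{i,j}$ for $i<j$. At each $u$, their $\binom n2$ largest values are the numbers $|d_{i,j}(u)|$. Hence $F=Q_{T,t}$ for $t=\binom n2-\binom h2+1$.

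Choose $c>0$ so that $I_0=[-c,c]$ contains the zero of every nonconstant $d_{i,j}$. Each $|d_{i,j}|$, and therefore $F$, is nonincreasing for $u\le-c$ and nondecreasing for $u\ge c$. So a minimizer of $F$ on $I_0$ is a global minimizer. □

**Theorem 5.** *An LQD solution for any $n\ge2$ points in the plane can be computed in deterministic time $\mathcal O(n^2\log n)$.*

**Proof.** Apply Lemma 4 and then Theorem 11 below, which solves the lowest point problem in time $\mathcal O(N\log 2t)$. □

The lowest point problem is the feasible case of planar linear programming with violated constraints. Deterministic time $\mathcal O(N\log^2N)$ was obtained by Cole et al. (1987) with parametric search. Roos and Widmayer (1994) reached the same bound by a binary search based on slope selection, and refined it to $\mathcal O(N\log N+t\log^2t)$; see also Katoh and Tokuyama (2001). Chan (1999) obtained expected time $\mathcal O(N\log N)$ by combining cuttings with his randomized optimization technique. We know of no earlier deterministic $\mathcal O(N\log N)$ bound that holds for all $t$.

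Several ingredients below are borrowed. Lemma 6 and its method are due to Megiddo (1985), and its pairing of lines comes from the linear programming algorithms of Dyer (1984) and Megiddo (1984). Those algorithms also discard a line once another line is known to dominate it. Keeping lists of lines in vertical slabs while a rank is repeatedly halved resembles the shallow cutting construction of Chan and Tsakalidis (2016). What we add is the way these steps are combined, and in particular the rule of Lemma 9, which keeps the total length of the lists linear.

## 3. Intersecting two levels

A level of rising lines meets a level of falling lines exactly once. We include a proof that this point can be found in linear time, covering parallel and horizontal lines as well.

**Lemma 6** (Megiddo, 1985). *Let $A$ be a family of rising lines and $B$ a family of falling lines, with $1\le a\le|A|$ and $1\le b\le|B|$. The graphs of $f=Q_{A,a}$ and $g=Q_{B,b}$ have exactly one common point $(p,q)$. It can be found in deterministic time $\mathcal O(m)$, where $m=|A|+|B|$.*

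**Proof.** The function $f-g$ is continuous and increases strictly from $-\infty$ to $+\infty$, so it has a unique zero $p$. Selection gives two tests, each taking time $\mathcal O(m)$.

1. *Compare a number $z$ with $p$.* The sign of $z-p$ is that of $f(z)-g(z)$.
2. *Compare $\lambda(p)$ with $q$, for a line $\lambda$.* If $\lambda$ is rising, let $z$ be the $b$th largest of the abscissas at which it meets the lines of $B$. Then $\lambda-g$ increases strictly and vanishes at $z$, so $\lambda(p)-q$ has the sign of $p-z$. If $\lambda$ is falling, let $z$ be the $a$th smallest of the abscissas at which it meets the lines of $A$. Then $\lambda(p)-q$ has the sign of $z-p$. In both cases apply test 1.

We stop as soon as a test finds $z=p$, so assume that all outcomes are strict.

Let $\sigma$ be the median slope. Form $\lfloor m/2\rfloor$ disjoint pairs of lines, each with one slope at most $\sigma$ and one slope at least $\sigma$. Mark the intersection point of each pair. If the two slopes are equal, both are $\sigma$, and we mark any point on one of the two lines. Thus each mark $(\xi,\eta)$ lies on a line of its pair with slope at most $\sigma$, and on a line of its pair (possibly the same) with slope at least $\sigma$.

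Compare $p$ with the median of the values $\xi$. This gives the sign of $p-\xi$ for at least half of the marks. Let $w$ be the median of $\eta-\sigma\xi$ over these marks, and apply test 2 to $\lambda(u)=\sigma u+w$. For at least half of them this also gives the sign of
$$\Delta=(q-\sigma p)-(\eta-\sigma\xi),$$
and this sign is nonzero. A line $\ell$ of slope $\tau$ through such a mark satisfies
$$q-\ell(p)=\Delta+(\sigma-\tau)(p-\xi).$$
We can choose $\ell$ from the pair so that the last term is zero or has the sign of $\Delta$. We then know whether $\ell$ passes strictly above or strictly below $(p,q)$.

Delete all these lines. For each deleted line above $(p,q)$, decrease $a$ or $b$ by one, according to its family. The two levels still meet at $(p,q)$, and neither family becomes empty, since no line through $(p,q)$ is deleted. Now repeat. Each repetition deletes at least $\lfloor m/2\rfloor/4\ge m/12$ lines, so some test eventually finds $p$, and the running times form a geometric series. □

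## 4. Searching for the lowest point

The algorithm keeps the lowest point $(\beta,r)$ found so far on the graph of $Q$. It also keeps some *slabs* in which a lower point might lie. These are closed subintervals of $I_0$ with positive lengths and disjoint interiors. Each slab $I$ has a *list* $T_I\subseteq T$ and a *rank* $t_I\ge1$.

A line that stays at height at least $r$ throughout a slab lies above every better point there, so it need only be counted. We split each slab so that this halves its rank. Splitting duplicates the lists, and a thinning step shortens them again.

At each $u$ we order the lines by their values and break ties by their numbers. The words *higher* and *highest* refer to this order. We use the following evident fact.

> $(*)$ If $\ell'$ is higher than $\ell$ at $e$ and its slope is at least that of $\ell$, then it is higher at every $u\ge e$. If instead its slope is at most that of $\ell$, then it is higher at every $u\le e$.

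**Definition 7.** A state of the algorithm is *valid* if there are sets $H_I\subseteq T$, one for each slab, such that:

- **(A)** $\beta\in I_0$, $Q(\beta)=r$, and $Q(u)\ge r$ for every $u\in I_0$ that is not interior to a slab.
- **(B)** $H_I$ is disjoint from $T_I$ and consists of $t-t_I$ lines, each at least $r$ throughout $I$.
- **(C)** At every $u\in I$, the $t_I$ highest lines of $T\setminus H_I$ belong to $T_I$.

The *size* of the state is $N+\sum_I|T_I|$. The sets $H_I$ are not stored.

In a valid state,
$$\min\{Q(u),r\}=\min\{Q_{T_I,t_I}(u),r\}\qquad\text{for all }u\in I. \tag{1}$$
Indeed, let $v\le r$. By (B), $Q(u)\ge v$ holds exactly when $t_I$ lines of $T\setminus H_I$ are at least $v$ at $u$. By (C), this is equivalent to $Q_{T_I,t_I}(u)\ge v$.

The first operation removes the lines that need only be counted.

**Algorithm 1.**

```
SETTLE
do for each slab I and each line ℓ in T_I
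    if ℓ ≥ r at both endpoints of I
        Remove ℓ from T_I and decrease t_I by one
        If now t_I = 0, discard I and go on to the next slab
    endif
enddo
```

**Lemma 8.** *SETTLE preserves validity and takes time linear in the size. Afterwards every slab $I=[e,e']$ satisfies:*

- **(D)** *The rising lines of $T_I$ are less than $r$ for all $u\le e$, and its falling lines are less than $r$ for all $u\ge e'$.*

**Proof.** Add each removed line $\ell$ to $H_I$. This preserves (B). It preserves (C) because the $t_I-1$ highest lines now outside $H_I$ were among the $t_I$ highest before and differ from $\ell$. If the rank reaches zero, then $t$ lines are at least $r$ throughout $I$, so discarding $I$ preserves (A). A line violating (D) would be at least $r$ throughout $I$ and would have been removed. □

The second operation limits how many lines a slab shares with other slabs.

**Algorithm 2.**

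```
THIN
Let s be the largest rank of a slab
do for each slab I = [e, e'] from left to right
    Let R be the set of rising lines of T_I that also occur
        in the list of some slab to the left of I
    if |R| > 2s
        Let M consist of the 2s highest lines of R at e
        Let σ be the s-th smallest slope in M
        do for each line ℓ in R \ M
            if the slope of ℓ is at most σ
                Delete ℓ from T_I
            else
                Delete ℓ from the lists of all slabs to the left of I
            endif
        enddo
    endif
enddo
Treat the falling lines in the same way, with the u-axis reversed
```

**Lemma 9.** *Applied to a valid state with $K$ slabs that satisfies (D), THIN preserves validity and (D), and takes time linear in the size. Afterwards $\sum_I|T_I|\le N+4sK$.*

**Proof.** By symmetry, consider the rising lines. Deletions can endanger only (C). Since all ranks are at most $s$, a line $\ell$ may be deleted from a list $T_J$ whenever $s$ lines outside $H_J$ are higher than $\ell$ throughout $J$. Let $\ell\in R\setminus M$. Every line of $M$ is higher than $\ell$ at $e$.

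- Suppose the slope of $\ell$ is at most $\sigma$. At least $s$ lines of $M$ have slope at least $\sigma$. By $(*)$ they are higher than $\ell$ throughout $I$, and by (B) they are not in $H_I$.
- Suppose the slope of $\ell$ exceeds $\sigma$, and let $J$ be a slab to the left of $I$. At least $s$ lines of $M$ have slope at most $\sigma$. By $(*)$ they are higher than $\ell$ throughout $J$. By (D) they are less than $r$ on $J$, so they are not in $H_J$.

Hence (C) is preserved.

Once $I$ has been treated, at most $2s$ of its rising lines also occur further left. Later deletions keep this true. So, apart from the leftmost occurrence of each line, the lists contain at most $2sK$ occurrences of rising lines. Adding the corresponding count for falling lines gives $N+4sK$.

For the running time, store with each rising line the leftmost treated slab that still lists it, if there is one. These records identify $R$. To delete $\ell$ from all earlier lists, reset its record to $I$, and remove the outdated entries in one final pass. By selection, treating $I$ takes time $\mathcal O(|T_I|)$. □

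The third operation splits every slab in two.

**Algorithm 3.**

```
SPLIT
do for each slab I
    a := ⌈t_I / 2⌉ and b := t_I + 1 − a
    Let A and B be the rising and the falling lines of T_I
    Find the common point (p_I, q_I) of Q_{A,a} and Q_{B,b} by Lemma 6
enddo
If some q_I is less than r, replace (β, r) by a lowest point (p_I, q_I)
Cut each slab I at p_I, giving both parts the rank t_I and a copy of T_I
```

**Lemma 10.** *Applied to a valid state that satisfies (D), SPLIT is well defined, preserves validity, and takes time linear in the size. If SETTLE is applied next, each surviving part of a slab $I$ has rank at most $t_I/2$.*

**Proof.** Let $I=[e,e']$. By (A) and (1), at least $t_I$ lines of $T_I$ are at least $r$ at $e$. By (D), all such lines are falling. Likewise, at least $t_I$ lines of $T_I$ are at least $r$ at $e'$, and all such lines are rising. Since $1\le a,b\le t_I$, both levels are defined, and
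$$Q_{A,a}(e)<r\le Q_{B,b}(e),\qquad Q_{B,b}(e')<r\le Q_{A,a}(e').$$
Thus $e<p_I<e'$.

At $p_I$, at least $a+b=t_I+1$ lines of $T_I$ are at least $q_I$, and at most $a+b-2=t_I-1$ exceed $q_I$. Hence $Q_{T_I,t_I}(p_I)=q_I$. By (1), $Q(p_I)=q_I$ if $q_I<r$, and $Q(p_I)\ge r$ otherwise. After the update we therefore have $Q(\beta)=r$, and $Q(p_I)\ge r$ at every new endpoint. This is (A). Since $r$ has not increased, both parts inherit (B) and (C) with the same set $H_I$.

After the update we also have $r\le q_I$. So $a$ rising lines of $T_I$ are at least $r$ throughout $[p_I,e']$, and $b$ falling lines are at least $r$ throughout $[e,p_I]$. As $a,b\ge t_I/2$, SETTLE either discards a part or reduces its rank to at most $t_I/2$. □

It remains to put the three operations together.

**Algorithm 4.**

```
LOWESTPOINT (lines T, rank t, interval I_0)
Let β be an endpoint of I_0 with the smaller value of Q, and r := Q(β)
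Start with the single slab I_0, with list T and rank t
SETTLE
do while a slab remains
    THIN
    SPLIT
    SETTLE
enddo
return (β, r)
```

**Theorem 11.** *LOWESTPOINT solves the lowest point problem for any $N$ lines and any $1\le t\le N$ in deterministic time $\mathcal O(N\log 2t)$.*

**Proof.** The initial state is valid with $H_{I_0}=\emptyset$. By Lemmas 8–10, all later states are valid. When no slab remains, (A) says that $\beta$ minimizes $Q$ on $I_0$.

By Lemma 10, after $j$ passes through the loop there are $K\le2^j$ slabs, each of rank at most $t/2^j$. Ranks are positive integers, so there are at most $1+\log_2t$ passes. Moreover, $sK\le t$ in every call of THIN. By Lemma 9, the lists have total length at most $N+4t\le5N$ after THIN, and hence at most $10N$ after SPLIT. The size is therefore always $\mathcal O(N)$, and the initialization and each pass take time $\mathcal O(N)$. □

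## 5. Fitting lines through the origin

For $1\le h\le n$, *least quantile of squares* (LQS) regression through the origin asks for a slope $u$ that minimizes the $h$th smallest of the numbers $|y_i-ux_i|$. *Least median of squares* regression through the origin, with the median taken as an order statistic, is a special case.

**Corollary 12.** *LQS regression through the origin for $n$ points in the plane can be computed in deterministic time $\mathcal O(n\log n)$.*

**Proof.** Argue as in Lemma 4 with the $2n$ lines $\pm(y_i-ux_i)$ and $t=n-h+1$. Then apply Theorem 11. □

The bounds of Bernholt et al. for this problem are expected time $\mathcal O(n\log n)$ and deterministic time $\mathcal O(n\log^2n)$.

## 6. Example and comparison

Bernholt et al. illustrate their duality with the points $(0,0.15)$, $(1,0.8)$, $(3,2.7)$ and $(7,7.4)$. Here $N=12$ and $t=4$, and we may take $I_0=[-2,2]$.

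The first pass splits at $(0.9875,0.3375)$ and leaves slabs of ranks 1 and 2. The second splits these at $(0.85,0.2)$ and $(1.0625,0.225)$, leaving only $[1.0625,2]$, with rank 1. The third finds nothing lower and discards both parts of that slab. The result is the slope $0.85$ with value $0.2$, in agreement with their Fig. 2. The example is too small for THIN to delete any line.

The algorithms behind the earlier bounds use a procedure that decides whether the optimum lies below a given height. They turn it into an optimization algorithm by parametric search or slope selection in the deterministic case, and by cuttings and a randomized recursion in the other. The present proof needs neither the decision procedure nor any of these techniques. One loop built from selection yields both bounds, and its analysis consists of halving a rank and counting list entries. The algorithm has not been implemented, and no claim is made about its speed in practice.
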